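# In the Worst Case, RL-STaR Is Worth One Reasoning Step

Claude

*Autonomous unpublished manuscript*

## Abstract

RL-STaR is a tabular model of the self-taught reasoner: it samples chains of thought, keeps those with a correct final answer, and refits. Chang et al. proved that it learns a perfect $N$-step Markov reasoner from any better-than-random pre-trained model with symmetric errors. We determine how much of this guarantee remains when the errors are arbitrary. Under exact fitting, accuracy at least $p$ on every step guarantees return $p^N$ before training and $p^{N-1}$ in the limit. In the worst case over the number of states $M$, the bound $p^{N-1}$ is attained whenever $1/p$ is an integer, and it is tight up to an absolute constant for all $p$ and all $N\ge2$. It remains tight up to an absolute constant on open sets of pre-trained models, from which the return converges to $2/M$. We also remove the Markov assumption. Suppose that each step reads a prescribed set of earlier steps, and that the pre-trained model is at KL divergence $\log(1/q)$ from a perfect reasoner with the same contexts. Then the limiting return is at least $q^{1-1/w}$, where $w$ is the width of a partial order recording which steps recall which. For every context pattern, this exponent is attained with a suitable verifier and a randomized ground truth. For sliding windows, a final-answer verifier suffices.

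## 1 Introduction

The self-taught reasoner (STaR) of Zelikman et al. (2022) trains a language model on those of its own chains of thought (CoT) that end in a correct answer. Chang et al. (2024) isolated a tabular version, RL-STaR, with $N$ Markov steps and $M$ states per step. They solved its dynamics for pre-trained models that mix the correct transition with uniform noise. For such models, any advantage over random guessing at every step is amplified until the reasoner is perfect.

Real errors are structured, and one error can undo another. The filter then accepts incorrect chains, and training reinforces them. Chang et al. suggest that such models can be handled by comparison with a less accurate symmetric model. This raises a quantitative question: how large a return does a given per-step accuracy guarantee when nothing else is assumed? We answer it with matching bounds.

### 1.1 Our Contributions

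All results concern tabular models. Except for Corollary 4.5, they assume exact fitting, as Chang et al. do.

1. **A Guarantee for Arbitrary Errors: *What does RL-STaR achieve from every pre-trained model?*** On the Markov task of Chang et al., per-step accuracy $p$ gives a limiting return of at least $p^{N-1}$, against $p^N$ before training (Theorem 4.1).

2. **Optimality: *Can more than one step be gained?*** In the worst case over $M$, the limiting return is exactly $p^{N-1}$ when $1/p$ is an integer. It is within an absolute constant of $p^{N-1}$ for all $p$ and $N\ge2$ (Theorem 4.2).

3. **Stability: *Does the failure survive perturbation?*** For all $p$ and $N\ge 2$, and a suitable $M$, an open set of models with accuracy above $p$ has limiting return $2/M=O(p^{N-1})$ (Theorem 4.3). For $p\ge1/2$, training takes the return of greedy decoding from $1$ to $2/M$. Sampling noise from large batches does not help.

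4. **Context Patterns: *What does the Markov assumption cost?*** For general contexts the guarantee is $q^{1-1/w}$. Here $q$ measures how well the pre-trained model covers a perfect reasoner, and $w$ is the *recall width* of the pattern. Over all verifiers and possibly randomized ground truths, this exponent is optimal for every pattern (Theorem 4.6). Full context has $w=1$, and the Markov pattern has the largest possible width, $w=N$.

## 2 Related Works

### 2.1 Theories of Learning from Final Answers

The closest work is Chang et al. (2024), whose task and update we use. They also observe that two uniformly random steps stop all progress in their symmetric family. Barzilai et al. (2026) study policy gradients with verifiable rewards on compositional problems. They prove convergence under a uniform "task-advantage" condition and give an example in which a poor base model leads to return $1/2$. Our guarantee needs no advantage condition, and our examples have arbitrarily accurate steps and arbitrarily small limiting return.

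### 2.2 Success Conditioning and Expectation-Maximization

The RL-STaR update is an instance of expectation-maximization for reinforcement learning (Dayan & Hinton, 1997) and of the growth transformation of Baum & Eagon (1967). Its monotonicity is therefore classical. Russo (2026) characterizes one update as a trust-region step. In fully observed Markov decision processes, Štrupl et al. (2022) and Brun & Sun (2026) prove convergence to an optimal policy under support assumptions.

Those convergence theorems do not cover the task of Chang et al., because its reward depends on a question that the model can no longer see. The case $w=1$ of our Theorem 4.1 has the same form as the single-period bound of Brun & Sun. Using the divergence from an optimum as a potential goes back to Arimoto (1972) and Csiszár & Tusnády (1984).

### 2.3 Decisions with Limited Memory

Memoryless policies are known to be hard to optimize (Littman, 1994). Our recall order is a pairwise version of the perfect recall of Kuhn (1953), and we decompose it by the theorem of Dilworth (1950). We know of no earlier work that determines the worst-case limit of self-training from per-step accuracy or from the context pattern.

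## 3 Theoretical Framework

### 3.1 Problem Formulation

A trajectory is $\tau=(S_0,\dots,S_N)$, where each $S_n$ lies in a finite set and the question $S_0$ has a fixed law. A *context pattern* assigns to each step $n\in[N]=\{1,\dots,N\}$ a set $C_n\subseteq\{0,\dots,n-1\}$.

A *model* $P$ consists of kernels $P_n(s_n\mid s_{C_n})$. We also write $P$ for the resulting law of $\tau$. A *verifier* is a function $r(\tau)\in\{0,1\}$, and the *return* is $J(P)=P(r=1)$. A *ground truth* is a model $\bar P$, possibly randomized, with the given pattern and $J(\bar P)=1$.

The setting of Chang et al. is the following special case, in which states are labeled by the correct chain they belong to.

**Definition 3.1 (Standard task).** Every step has $M$ states, $S_0$ is uniform, $C_n=\{n-1\}$, and $r=\mathbb I\{S_N=S_0\}$. A model is a list of $N$ stochastic matrices, and the ground truth is $\bar P_n=I_M$. The *accuracy* of a model is $\min_{n,i}P_n(i,i)$.

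### 3.2 Settings of Our Theoretical Analysis

**Assumption 3.2 (Exact fitting).** Let $Q$ be the law $P$ conditioned on $r=1$. One iteration replaces $P$ by the model $\Phi(P)$ with
$$\Phi(P)_n(s_n\mid s_{C_n})=Q(S_n=s_n\mid S_{C_n}=s_{C_n}).$$
Rows whose context has $Q$-probability zero are left unchanged.

**Definition 3.3 (Coverage).** The coverage of a ground truth $\bar P$ by a model $P$ is $q=\exp(-\mathrm{KL}(\bar P\,\|\,P))$.

If $\bar P$ is deterministic, then $q$ is the geometric mean, over questions, of the probability of writing the correct chain. On the standard task, accuracy $p$ gives $q\ge p^N$.

**Definition 3.4 (Recall width).** Write $m\prec n$ if $C_m\cup\{m\}\subseteq C_n$, that is, if step $n$ sees the input and the output of step $m$. This is a strict partial order on $[N]$. The recall width $w$ is the largest number of pairwise incomparable steps.

| Each step reads | $w$ |
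|---|---|
| the whole history | $1$ |
| its own block so far and the state preceding that block, with $B$ consecutive blocks | $B$ |
| the last $k$ states, $1\le k\le N$ | $N-k+1$ |
| the last state only | $N$ |

## 4 Theoretical Results

### 4.1 Notations

The pre-trained model is $P^{(0)}$, and $P^{(t+1)}=\Phi(P^{(t)})$. We write $J_t=J(P^{(t)})$ and $J_\infty=\lim_tJ_t$. On the standard task, the worst-case limiting return is
$$J^*(p,N)=\inf\{J_\infty:\ M\text{ arbitrary},\ P^{(0)}\text{ has accuracy at least }p\}.$$
Open sets are relative to the set of all models with the given $M$ and $N$.

### 4.2 A Toy Example

Take $N=3$, and identify the $M=4$ states with $\mathbb Z_2^2$. Each step is correct with probability $1/2$. Otherwise steps 1, 2 and 3 add $(1,0)$, $(0,1)$ and $(1,1)$, respectively.

The answer is correct exactly when no step errs or all three do. Both events have probability $1/8$, so every step still errs in half of the accepted chains. The model is therefore a fixed point, with return $1/4=p^{N-1}$ for $p=1/2$.

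A model of the same accuracy that spreads its errors evenly converges to return $1$, by the main theorem of Chang et al. We now show that the toy example is the worst case for $p=1/2$ and $N=3$.

### 4.3 Main Theorems

**Theorem 4.1 (Guarantee for Arbitrary Pre-trained Models).** *Consider any verifier and any pattern of recall width $w$. If $P^{(0)}$ has coverage $q>0$ of some ground truth, then $J_t$ is nondecreasing and*
$$J_t\ \ge\ q^{1/(1+w^{-1}+\dots+w^{-t})},\qquad\text{so}\qquad J_\infty\ge q^{1-1/w}.$$
*In particular, on the standard task, accuracy at least $p$ gives $J_\infty\ge p^{N-1}$.*

*Proof.* See Appendix A.1.

**Theorem 4.2 (Worst-Case Limiting Return).** *Let $N\ge2$ and $p\in(0,1)$.*

*(a) If $p\le1/2$ and $\theta=(1/p-1)^{N-1}$, then*
$$p^{N-1}\le J^*(p,N)\le\frac{\theta}{\lfloor\theta\rfloor}\,p^{N-1}.$$
*In particular, $J^*(p,N)=p^{N-1}$ whenever $1/p$ is an integer.*

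*(b) If $p\ge1/2$ and $N(1-p)>4$, then $p^{N-1}\le J^*(p,N)\le5p^N$.*

*(c) In all cases, $p^{N-1}\le J^*(p,N)\le256\,p^{N-1}$.*

*Proof.* See Appendix A.2.

The examples behind Theorem 4.2 are fixed points, which a small perturbation could destroy. The next theorem shows that excluding a set of measure zero changes the answer by at most a constant factor.

**Theorem 4.3 (Stable Failure).** *There is an absolute constant $c_0$ with the following property. For every $N\ge2$ and $p\in(0,1)$, there are $M\ge2$ and a nonempty open set $\mathcal U$ of models for the standard task such that every $P^{(0)}\in\mathcal U$ has positive entries, accuracy greater than $p$, and*
$$J_\infty=\frac2M\le c_0\,p^{N-1}.$$
*For fixed $p$ and $N\to\infty$, one can replace $c_0$ by $2+o(1)$ if $p<1/2$, and by $10+o(1)$ if $p\ge1/2$.*

*Proof.* See Appendices A.3–A.5.

The construction adds two *hub* states to a fixed point from Theorem 4.2. A chain that passes through a hub forgets its question, and yet the hubs attract all of the training data. Meanwhile the fixed point keeps the remaining errors in exact balance, so training never corrects them. The limit transmits only one bit of the question.

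**Corollary 4.4 (Collapse of Greedy Decoding).** *Let $p\ge1/2$ and $P^{(0)}\in\mathcal U$. Greedy decoding of $P^{(0)}$ produces the correct chain for every question. For all large $t$, greedy decoding of $P^{(t)}$ answers exactly two of the $M$ questions correctly.*

**Corollary 4.5 (Finite Batches).** *Fix $P^{(0)}\in\mathcal U$. Suppose that each iteration draws $L$ independent trajectories and fits the empirical conditional frequencies of the accepted ones, leaving unvisited rows unchanged. With probability tending to $1$ as $L\to\infty$, the return equals $2/M$ at all sufficiently late iterations.*

*Proof.* See Appendix A.6 for both corollaries.

### 4.4 Beyond the Markov Assumption

**Theorem 4.6 (Optimality of the Exponent).** *Let $b\ge2$ be an integer.*

*(a) For every context pattern, of recall width $w$, there are a verifier, a randomized ground truth and a pre-trained model with $q=b^{-w}$ and $J_t=q^{1-1/w}$ for all $t$.*

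*(b) For a sliding window of length $k$ with $1\le k<N$, the same holds with the final-answer verifier $r=\mathbb I\{S_N=S_0\}$.*

*Proof.* See Appendix A.7.

With full context, any positive coverage leads to return $1$. If we hide only the question, and only from the last step, the guarantee drops to $\sqrt q$.

### 4.5 Comparison with the Analysis of Chang et al.

In Section 6.2 of their paper, Chang et al. consider models in which every incorrect transition has probability below $1/M$. They argue that such a model converges at least as fast as a symmetric model that is no more accurate. The following corollary shows that this comparison fails. Their theorems on symmetric models are unaffected.

**Corollary 4.7.** *For every $\varepsilon>0$ there are $M$, $N$ and a nonempty open set of models for the standard task in which every incorrect transition has probability below $1/M$, and yet $J_\infty<\varepsilon$.*

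*Proof.* See Appendix A.6.

Chang et al. also show by example that full context can preserve incorrect chains. This is consistent with our results, which concern the return. For the worst-case exponent of the return, no pattern is worse than the Markov pattern.

## 5 Limitations and Possible Extensions

### 5.1 Constants and the Number of States

We have not optimized $c_0$, and our proof gives a large value. For $p>1/2$ we determine $J^*$ only up to a constant factor. Our examples choose $M$ as a function of $p$ and $N$, and in Theorem 4.3 it has order $p^{-(N-1)}$. The worst case for a prescribed smaller $M$ is not determined here. We also give no lower bound on the volume of $\mathcal U$.

### 5.2 Other Patterns

We prove stability only for the standard task. The examples in Theorem 4.6 are fixed points, and the verifier in part (a) reads intermediate states. Part (a) cannot hold for all patterns with a final-answer verifier, because a last step that sees the question can memorize the answer.

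### 5.3 Rationalization

An idealized form of rationalization draws one accepted chain for each question, so that all questions have equal weight in the training data. The proof of Theorem 4.1 applies to this update, with $J_t$ replaced by the geometric mean of the per-question returns. The examples in Theorem 4.2 remain fixed points, since all of their questions have the same return. Both of these bounds thus persist. We do not claim this for Theorem 4.3.

## 6 Conclusion

For symmetric errors, RL-STaR turns any per-step advantage into perfect reasoning. For arbitrary errors, its worst-case limiting return is $\Theta(p^{N-1})$, and this failure is stable. Any substantially stronger guarantee for this update must restrict the errors or the number of states, or give the model more context. In the last case, the recall width determines the best exponent over general verifiers.

## A Appendix

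### A.1 Proof of Theorem 4.1

Let $Q_t$ be $P^{(t)}$ conditioned on acceptance, and let $D_t=\mathrm{KL}(\bar P\,\|\,P^{(t)})$. If $J_t>0$, Jensen's inequality gives
$$\log\frac{J_{t+1}}{J_t}\ge\log\mathbb E_{Q_t}\frac{P^{(t+1)}(\tau)}{P^{(t)}(\tau)}\ge\sum_n\mathbb E_{Q_t}\log\frac{Q_t(S_n\mid S_{C_n})}{P^{(t)}_n(S_n\mid S_{C_n})}\ge0 .$$
The last step holds because each term is a conditional divergence.

Suppose that $D_t<\infty$. Since $\bar P$ is supported on accepted trajectories, we have $J_t>0$ and
$$\mathrm{KL}(\bar P\,\|\,Q_t)=D_t+\log J_t .$$
For $A\subseteq\{0,\dots,N\}$, let $d(A)$ be the divergence between the marginals of $\bar P$ and $Q_t$ on $S_A$. Then $d$ is nonnegative, monotone under inclusion, and at most $D_t+\log J_t$.

Every context that $\bar P$ visits has positive $Q_t$-probability, so its row is refitted. Also $\bar P(S_n\mid S_{C_n})=\bar P_n(S_n\mid S_{C_n})$. The chain rule therefore gives
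$$D_{t+1}=\sum_n\mathbb E_{\bar P}\log\frac{\bar P(S_n\mid S_{C_n})}{Q_t(S_n\mid S_{C_n})}=\sum_n\big[d(C_n\cup\{n\})-d(C_n)\big].$$

Along a chain $n_1\prec\dots\prec n_k$ we have $d(C_{n_i}\cup\{n_i\})\le d(C_{n_{i+1}})$. The terms of this chain thus sum to at most $D_t+\log J_t$. By Dilworth's theorem, a finite partial order of width $w$ is a disjoint union of $w$ chains. Hence
$$D_{t+1}\le w\,(D_t+\log J_t).$$

By induction, every $D_t$ is finite. Iterating the last inequality and using monotonicity,
$$0\le\frac{D_{t+1}}{w^{t+1}}\le D_0+\sum_{k=0}^tw^{-k}\log J_k\le\log\frac1q+\Big(\sum_{k=0}^tw^{-k}\Big)\log J_t .$$
This is the stated bound. On the standard task, $w=N$ and $q\ge p^N$. ∎

### A.2 Balanced Walks and Proof of Theorem 4.2

A *walk* of length $N$ on a finite abelian group $G$ consists of independent increments $\xi_n\sim\mu_n$, $n\in[N]$. Its accuracy is $\min_n\mu_n(0)$. Let
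$$R=\{\xi_1+\dots+\xi_N=0\},\qquad\sigma=\Pr(R).$$
The walk is *balanced* if $\sigma>0$ and each single increment $\xi_n$ is independent of the event $R$.

A product of independent balanced walks is balanced. Its return probability $\sigma$ and group size are the products of those of the factors, and its accuracy is at least the product of their accuracies. In particular, we may *pad* a walk by multiplying it with the zero walk on $\mathbb Z_\ell$. This multiplies $|G|$ by $\ell$ and preserves $\sigma$ and the accuracy.

**Proposition A.1.** *For a balanced walk, the model $P_n(g,g')=\mu_n(g'-g)$ is a fixed point of $\Phi$ on the standard task with state set $G$. Its return is $\sigma$.*

*Proof.* Acceptance is the event $R$. Conditioned on $R$, the question is still uniform and independent of the increments, and hence so is $S_{n-1}$. The conditional law of $\xi_n$ given $R$ and $S_{n-1}$ is thus its law given $R$, which is $\mu_n$. ∎

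**Proposition A.2.** *Let $N\ge2$, $p\in(0,1]$ and $\epsilon=1-p$. In each case below there is a balanced walk of length $N$ and accuracy at least $p$ with the stated properties.*

*(i) If $1/p$ is an integer: $\sigma=p^{N-1}$, $|G|\sigma=1$, and $\mu_n(0)=p$ for all $n$.*

*(ii) If $p\le1/2$: $\sigma\le(\theta/\lfloor\theta\rfloor)p^{N-1}$ and $|G|\sigma\le N\epsilon^{N-1}$, where $\theta=(\epsilon/p)^{N-1}$.*

*(iii) If $p\ge1/2$ and $N\epsilon>4$: $\sigma\le5p^N$ and $|G|\sigma\le\min\{9,\tfrac32Ne^{-N\epsilon^2/2}\}$.*

*(iv) For every $p$: $\sigma\le256\,p^{N-1}$ and $|G|\sigma\le9$.*

*Proof.* **(i)** Let $b=1/p$ and $G=\mathbb Z_b^{N-1}$, with basis $e_1,\dots,e_{N-1}$. Put $e_N=-(e_1+\dots+e_{N-1})$. Let $\xi_n=U_ne_n$, with the $U_n$ independent and uniform on $\mathbb Z_b$. Then $R=\{U_1=\dots=U_N\}$. This event has probability $b^{1-N}$ and is independent of each $U_n$.

**The counter walk.** For (ii) and (iii), take $G=\mathbb Z_m\times\mathbb Z_h$ with $2\le m\le N$. Each increment is $0$ with probability $1-\epsilon$. Otherwise it is an *error* $(1,U_n)$, with $U_n$ uniform on $\mathbb Z_h$. Let $K\sim\mathrm{Bin}(N,\epsilon)$ count the errors. Then
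$$\sigma(\epsilon)=\Pr(K=0)+\tfrac1h\Pr(K\in\{m,2m,\dots\}).$$

If step $n$ errs, then $R$ requires a second error, because $m\ge2$. So $\Pr(R\mid\xi_n=(1,U))$ does not depend on $U$. By symmetry among the steps,
$$\sigma'(\epsilon)=N\big[\Pr(R\mid\xi_n\ne0)-\Pr(R\mid\xi_n=0)\big]=\sigma(\epsilon)\,\frac{\mathbb E[K\mid R]-N\epsilon}{\epsilon(1-\epsilon)} .$$
The walk is therefore balanced at every critical point of $\sigma$ in $(0,1)$.

We have $\sigma'(0)=-N$. If $\sigma'(\epsilon)\ge0$, then a minimizer of $\sigma$ on $[0,\epsilon]$ is a positive critical point. It gives a balanced walk with accuracy at least $p$ and return probability at most $\sigma(\epsilon)$. It thus suffices to choose $m$ and $h$ so that $\sigma'(\epsilon)\ge0$ and $\sigma(\epsilon)$ satisfies the stated bounds.

**(ii)** Take $m=N$ and $h=\lfloor\theta\rfloor\ge1$. Then $\sigma=p^N+\epsilon^N/h$, and $\sigma'=Np^{N-1}(\theta/h-1)\ge0$. Moreover,
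$$\sigma=p^{N-1}(p+\epsilon\theta/h)\le(\theta/h)\,p^{N-1},\qquad|G|\sigma\le N\theta p^{N-1}=N\epsilon^{N-1}.$$

**(iii)** Let $\lambda=N\epsilon$ and $m=\lceil3\lambda/2\rceil$, so that $7\le m\le N$. Put
$$f=p^{-N}\Pr(K\in\{m,2m,\dots\}).$$

We first show that $f\ge2$. For $0\le j\le m-1$,
$$(N-j)\big(N-(m-1-j)\big)\ge N(N-m+1)\ge N^2(1-3\epsilon/2)\ge(Np)^2,$$
where the last step uses $\epsilon\le1/2$. Multiplying over $j$ gives $\binom Nm\ge(Np)^m/m!$. Hence
$$f\ge\binom Nm\Big(\frac\epsilon p\Big)^m\ge\frac{\lambda^m}{m!}\ge a_m:=\frac{(2(m-1)/3)^m}{m!}.$$
Now $a_7=16384/5040>2$, and for $m\ge7$,
$$\frac{a_{m+1}}{a_m}=\frac{2m}{3(m+1)}\Big(\frac m{m-1}\Big)^m\ge\frac{2em}{3(m+1)}>1 .$$
So $f\ge2$.

Take $h=\lfloor f/2\rfloor$, so that $2\le f/h<4$. Then $\sigma=p^N(1+f/h)\le5p^N$. Also $\Pr(K\ge m\mid R)\ge2/3$. This gives $\mathbb E[K\mid R]\ge2m/3\ge\lambda$, so $\sigma'(\epsilon)\ge0$. Finally,
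$$|G|\sigma=mp^N(h+f)\le\tfrac32\,m\Pr(K\ge m).$$
Since $m-\lambda\ge\max\{m/3,\lambda/2\}$, Chebyshev's inequality gives $\Pr(K\ge m)\le\lambda/(m-\lambda)^2\le6/m$. Hoeffding's inequality gives $\Pr(K\ge m)\le e^{-N\epsilon^2/2}$.

**(iv)** First let $p\ge1/2$. If $N\epsilon>4$, use (iii). Otherwise $p\ge4^{-\epsilon}$ gives $p^N\ge1/256$, and the walk on the trivial group works.

For general $p$, let $b=\lfloor1/p\rfloor$, so that $bp\in(1/2,1]$. Multiply the walk just obtained for accuracy $bp$ by the walk of (i) for accuracy $1/b$. ∎

The lower bounds in Theorem 4.2 follow from Theorem 4.1. The upper bounds follow from Propositions A.1 and A.2. ∎

### A.3 Traps

Appendices A.3–A.6 concern the standard task. Identify layer $N$ with layer $0$. A *node* is a pair $(n,i)$, where $n\in\mathbb Z_N$ and $i$ is a state. The *edge* from $(n-1,i)$ to $(n,j)$ has weight $P_n(i,j)$.

An accepted trajectory is a *loop*, which visits one node in each layer. Its weight is the product of its edge weights. Let $W(v)$ and $W(e)$ be the total weights of the loops through a node $v$ and an edge $e$.

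Then $MJ(P)$ is the total weight of all loops. If $W(v)>0$, the update gives an edge $e$ leaving $v$ the weight $W(e)/W(v)$. In particular, $\Phi$ is continuous wherever all $W(v)$ are positive, and it preserves positivity of all entries.

Color the nodes with two colors so that each color occurs exactly once in some layer. An edge is *crossing* if its ends have different colors. Let $\chi(P)$ be the total weight of the crossing edges, and let $\mathcal Z=\{P:\chi(P)=0\}$. A *trap* is a model $P^*\in\mathcal Z$, for some such coloring, with $W(v)>0$ at every node. We use the $\ell_1$ norm on edge weights.

**Proposition A.3.** *Every $P\in\mathcal Z$ is a fixed point with $J(P)=2/M$. For each trap $P^*$ there are $\varrho,\kappa>0$ with $\kappa\varrho\le1/2$ such that, whenever $\|P-P^*\|\le\varrho$, all $W(v)$ are bounded below by a positive constant and*
$$\chi(\Phi(P))\le\kappa\chi(P)^2,\qquad\|\Phi(P)-P\|\le\kappa\chi(P).\tag{1}$$
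*Every orbit that enters $\mathcal V=\{P:\|P-P^*\|<\varrho/(2+4\kappa)\}$ converges to a point of $\mathcal Z$.*

*Proof.* Let $P\in\mathcal Z$. Fix a color, and let $o$ be a node that is alone with this color in its layer. The chain started at $o$ keeps its color, so it is back at $o$ after $N$ steps. Its paths are exactly the positive-weight loops of this color. These loops therefore have total weight $1$. By the Markov property, $W(e)=W(v)P(e)$ for every edge $e$ leaving a node $v$ of this color. This proves the first claim.

Choose $\varrho$ so that all $W(v)$ are bounded below on the closed ball of radius $3\varrho$ about $P^*$. On that ball $\Phi$ is Lipschitz.

A loop with a crossing edge has at least two crossing edges. The total weight of such loops is thus $O(\chi(P)^2)$, which gives the first bound in (1).

For the second bound, let $\|P-P^*\|\le\varrho$, so that $\chi(P)\le\varrho$. Move the crossing weight of each row to a non-crossing edge of that row. This gives a fixed point in $\mathcal Z$ at distance $2\chi(P)$ from $P$, and it lies in the larger ball. The Lipschitz property gives the bound. Now shrink $\varrho$ until $\kappa\varrho\le1/2$.

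While an orbit stays within $\varrho$ of $P^*$, the value of $\chi$ at least halves at each iteration. An orbit starting at $P\in\mathcal V$ therefore moves by at most $2\kappa\chi(P)$ in total. By induction it stays within $\varrho/2$ of $P^*$, and it converges to a point with $\chi=0$. ∎

### A.4 The Two-Hub Construction

**Proposition A.4.** *Let $u_0\in(0,1)$ and $0<\Omega<1/u_0$. There is $\eta\in(0,1)$, depending only on $u_0$ and $\Omega$, with the following property. Take a balanced walk of length $N\ge2$, with accuracy at least $p'$ and with $\omega:=|G|\sigma\le\Omega$. Then some model on $M=|G|+2$ states has accuracy at least*
$$\min\{p'u_0^{4/(N-1)},\ \eta^{4/(N-1)}\},$$
*its orbit converges to a trap, and $\Phi$ is continuous at every point of this orbit.*

*Proof.* **Step 1: a two-parameter family.** The states are the elements of $G$ and two hubs $A$ and $B$. Choose $1\le n_1<n_2\le n_3\le N$, and consider the intervals of steps
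$$I_1=[1,n_1],\quad I_2=[n_1+1,n_2],\quad I_3=[n_2,n_3],\quad I_4=[n_3+1,N+1],$$
where step $N+1$ means step $1$. Their sizes sum to $N+2$, so we can make each size at least $\lfloor(N+2)/4\rfloor\ge(N-1)/4$. Note that $I_2$ and $I_4$ are disjoint modulo $N$.

By default, a hub stays where it is, and $g\in G$ moves to $g+\xi_n$. With some probability, the default move is replaced by a *jump*:

- at a step in $I_1$, from $A$ to a uniform element of $G$;
- at a step in $I_2$, from $G$ to $A$;
- at a step in $I_3$, from $B$ to a uniform element of $G$;
- at a step in $I_4$, from $G$ to $B$.

Fix a distribution $\nu_k$ with full support on each $I_k$. For $c\in[0,1)$ and $n\in I_k$, put
$$\pi_k(n;c)=\frac{(1-c)\,\nu_k(n)}{c+(1-c)\,\nu_k(\ge n)},\qquad\text{where }\ \nu_k(\ge n)=\sum_{j\in I_k,\ j\ge n}\nu_k(j).$$
With these jump probabilities, no jump occurs in $I_k$ with probability $c$. The first jump occurs at step $n$ with probability $(1-c)\nu_k(n)$.

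Let $P(x,u)$ be the model that uses $c=x$ on $I_1$ and $I_3$, and $c=u$ on $I_2$ and $I_4$. We start from $P(\eta,u_0)$.

Let $c_k$ be the initial value of $c$ on $I_k$, and choose $\nu_k(n)\propto c_k^{\,n/|I_k|}$. The initial jump probabilities on $I_k$ then all equal $1-c_k^{1/|I_k|}$. This gives the stated accuracy.

**Step 2: the loops.** Let $x,u\in(0,1)$, and put $y=(1-x)(1-u)$ and $z=\omega u^2$.

Suppose that a loop leaves $A$. It does so at a step $n\in I_1$, and it must return at a step $n'\in I_2$. No jump to $B$ is available in between, and the loop can return to $A$ only once. So it lies in $G$ at layers $n,\dots,n'-1$ and at $A$ elsewhere. Its entry point and its increments in $G$ are unconstrained. Summing over them, these *$A$-excursions* have weight $y\,\nu_1(n)\nu_2(n')$.

Shifting the step index by $n_2-1$ gives the same description for $B$, with $I_3$ and $I_4$. The loops of positive weight thus fall into five classes:

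| Class | Total weight | Layers at which it can visit $G$ |
|---|---|---|
| always at $A$ | $x$ | none |
| always at $B$ | $x$ | none |
| $A$-excursions | $y$ | $1,\dots,n_2-1$ |
| $B$-excursions | $y$ | $n_2,\dots,N$ |
| always in $G$ | $z$ | all |

In particular, all $W(v)$ are positive, so $\Phi$ is continuous at $P(x,u)$.

**Step 3: the family is invariant.** The model is invariant under translations of $G$. So, within each class, the position in $G$ at any given layer is uniform and independent of the jump times and the increments.

Condition on a move from $G$ to $G$ at step $n$. In an excursion the increment has law $\mu_n$, because it is unconstrained. In the last class it has law $\mu_n$ because the walk is balanced. The update therefore preserves the default moves and the uniform entry points, and only the jump probabilities change.

For $n\in I_1$, the loops at $A$ in layer $n-1$ have weight $x+y\nu_1(\ge n)$. Those that jump at step $n$ have weight $y\nu_1(n)$. The new jump probability is the ratio, which is $\pi_1\big(n;\,x/(x+y)\big)$.

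For $n\in I_2$, the loops in $G$ at layer $n-1$ have weight $z+y\nu_2(\ge n)$. Those that jump at step $n$ have weight $y\nu_2(n)$. The new jump probability is $\pi_2\big(n;\,z/(z+y)\big)$.

The intervals $I_3$ and $I_4$ behave in the same way. Hence
$$\Phi(P(x,u))=P\Big(\frac x{x+y},\ \frac z{z+y}\Big).$$

**Step 4: convergence.** Let $(x_t,u_t)$ be the parameters at iteration $t$. In terms of the odds $\alpha_t=x_t/(1-x_t)$ and $\beta_t=u_t/(1-u_t)$, the recursion is
$$\alpha_{t+1}=(1+\beta_t)\,\alpha_t,\qquad\beta_{t+1}=\omega u_t(1+\alpha_t)\,\beta_t .$$
Choose $\gamma\in(\Omega u_0,1)$, and put $\bar\alpha=\gamma/(\Omega u_0)-1>0$. Define $\eta=x_0$ by
$$\alpha_0=\bar\alpha\,e^{-\beta_0/(1-\gamma)}.$$

We claim that $\beta_t\le\gamma^t\beta_0$ and $\alpha_t\le\bar\alpha$ for all $t$. Suppose that this holds up to time $t$. Then $u_t\le u_0$, so $\beta_{t+1}\le\Omega u_0(1+\bar\alpha)\beta_t=\gamma\beta_t$. Also $\alpha_{t+1}\le\alpha_0\exp\big(\sum_{j\le t}\beta_j\big)\le\bar\alpha$. This proves the claim.

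Thus $u_t\to0$, and $x_t$ increases to some $x_\infty<1$. The orbit converges to $P^*=P(x_\infty,0)$.

Give the first color to all $A$-nodes and to the $G$-nodes in layers $1,\dots,n_2-1$. Give the second color to all other nodes. The first color occurs once in layer $N$, and the second occurs once in layer $1$.

The only crossing edges that the family uses go from $G$ to $G$ at steps $n_2$ and $N+1$. They have weight zero in $P^*$, because $\pi_2(n_2;0)=\pi_4(N+1;0)=1$. In $P^*$, each hub node lies on a constant loop of weight $x_\infty>0$. Each $G$-node lies on an excursion of maximal length, which has positive weight. So $P^*$ is a trap. ∎

### A.5 Proof of Theorem 4.3

Suppose that we have a model $P$ of accuracy at least $p$ whose orbit converges to a trap, with $\Phi$ continuous along the orbit. Let $\mathcal V$ be the neighborhood of the trap from Proposition A.3. Define $\mathcal U$ to be the set of models with positive entries and accuracy greater than $p$ whose orbit enters $\mathcal V$. This set is open, and $J_\infty=2/M$ on it.

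It is also nonempty. Some iterate of $\Phi$ maps a neighborhood of $P$ into $\mathcal V$. Mixing $P$ with a small amount of any positive model of accuracy greater than $p$ therefore gives a point of $\mathcal U$. It remains to find $P$ with $M$ large enough.

**The uniform bound.** Take $u_0=1/10$ and $\Omega=9$ in Proposition A.4, and put $c=\min\{u_0,\eta\}^4$.

If $p^{N-1}\ge c$, take the identity model with $M=2$. It is a trap when nodes are colored by their state, and $2/M=1\le p^{N-1}/c$.

Otherwise $p':=p\,u_0^{-4/(N-1)}<1$ and $\eta^{4/(N-1)}>p$. Take the walk of Proposition A.2(iv) for accuracy $p'$, and pad it so that $9/2<|G|\sigma\le9$. Proposition A.4 gives a model of accuracy at least $p$ with
$$\frac2M<\frac2{|G|}<\sigma\le256\,u_0^{-4}\,p^{N-1}.$$
So $c_0=256/c$ works in both cases.

**The asymptotic bounds.** Fix $p$ and any $u_0<1$, take $\Omega=1$, and define $p'$ as above. As $N\to\infty$, we have $p'\downarrow p$, and eventually $\eta^{4/(N-1)}>p$.

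If $p<1/2$, Proposition A.2(ii) gives $\sigma\le(1+o(1))(p')^{N-1}$. If $p\ge1/2$, Proposition A.2(iii) gives $\sigma\le5(p')^{N-1}$. In both cases $|G|\sigma\to0$, so padding achieves $1-o(1)\le|G|\sigma\le1$.

Proposition A.4 now gives a model of accuracy at least $p$ with $2/M\le(2+o(1))\sigma$. We have $(p')^{N-1}=u_0^{-4}p^{N-1}$, and $u_0$ can be taken arbitrarily close to $1$. This gives the constants $2$ and $10$. ∎

### A.6 Proofs of Corollaries 4.4, 4.5 and 4.7

**Corollary 4.4.** Initially every diagonal entry exceeds $1/2$, so greedy decoding follows the ground truth. For large $t$ we have $\chi(P^{(t)})<1/M$, so no crossing edge is a largest entry of its row. The greedy model then lies in $\mathcal Z$ and has return $2/M$. ∎

**Corollary 4.5.** All implied constants may depend on $M$, $N$ and the trap. The exact orbit enters $\mathcal V$ at some time $T_0$. By continuity and the law of large numbers, the sampled orbit lies in $\mathcal V$ at time $T_0$ with probability $1-o(1)$.

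Put $\zeta=L^{-2/5}$ and $T=\lceil\log_2L\rceil$. Consider one sampled update from a model within $\varrho$ of the trap. By Chebyshev's inequality, except with probability $O(L^{-1/5})$, every node is visited by $\Theta(L)$ accepted trajectories and the result is within $\zeta$ of the exact update. We take a union bound over the next $T+2$ iterations.

By (1), these iterations satisfy $\chi_{t+1}\le\chi_t/2+\zeta$. They move the model by at most $2\kappa\chi_{T_0}+O(T\zeta)$ in total. The orbit thus stays within $\varrho/2+o(1)$ of the trap, and after $T$ of these iterations we have $\chi=O(\zeta)$.

The expected number of accepted trajectories containing a crossing edge is $O(L\chi^2)$. In the next iteration this is $O(L^{1/5})$. By Markov's inequality, the number is at most $L^{2/5}$ with probability $1-o(1)$, which gives $\chi=O(L^{-3/5})$.

In the following iteration the expected number is $O(L^{-1/5})$. With probability $1-o(1)$ there is no such trajectory, and the model enters $\mathcal Z$. A sampled update never gives weight to an edge of weight zero, so the model stays in $\mathcal Z$ and its return stays at $2/M$. ∎

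**Corollary 4.7.** Choose $\lambda\ge1$ with $c_0e^{-\lambda/2}<\varepsilon$. Take $N>2\lambda e^\lambda$ and $p=e^{-\lambda/N}$, and apply Theorem 4.3. Then $J_\infty\le c_0e^{-\lambda/2}<\varepsilon$.

Theorem 4.1 gives $2/M\ge p^{N-1}\ge e^{-\lambda}$. Every incorrect transition therefore has probability less than $1-p\le\lambda/N<1/M$. ∎

### A.7 Proof of Theorem 4.6

**(a)** Let $n_1,\dots,n_w$ be pairwise incomparable steps, and write $C_n^+=C_n\cup\{n\}$. All states lie in $\mathbb Z_b^w$. The question and every row of $P^{(0)}$ are uniform. With $S_k^{(i)}$ denoting the $i$-th coordinate of $S_k$, put
$$Y_i=\sum_{k\in C_{n_i}^+}S_k^{(i)},\qquad r=\mathbb I\{Y_1=\dots=Y_w\}.$$
Different $Y_i$ involve disjoint variables, so $J_0=b^{1-w}$.

The ground truth draws every coordinate uniformly, except that step $n_i$ chooses its $i$-th coordinate to make $Y_i=0$. Its context allows this, and the coverage is $q=b^{-w}$.

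The law $Q$ is uniform on the group $H$ of accepted trajectories. Fix a step $n$ and a vector $v\in\mathbb Z_b^w$. It suffices to find an element of $H$ that vanishes on $C_n$ and has $S_n=v$. Indeed, translation by such elements shows that $S_n$ is uniform given $S_{C_n}$ under $Q$, so $P^{(0)}$ is a fixed point.

Assign these values on $C_n^+$. Call $i$ *determined* if $C_{n_i}^+\subseteq C_n^+$. If $i$ is determined, then either $n_i=n$, or $n_i\prec n$ and $Y_i=0$. In the first case, incomparability implies that no other index is determined. So all determined $Y_i$ have the same value. Every other $Y_i$ contains an unassigned variable of its own, which we can use to match that value. This gives the required element of $H$.

**(b)** Here $w=N-k+1\ge2$. Take the balanced walk of Proposition A.2(i) with length $w$ and accuracy $1/b$, and index its increments as $\xi_k,\dots,\xi_N$. All states lie in its group $G$. In $P^{(0)}$, the states $S_0,\dots,S_{k-1}$ are independent and uniform, and
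$$\begin{aligned}
S_k&=S_0-(S_1+\dots+S_{k-1})+\xi_k,\\
S_n&=S_{n-k}+\xi_n\qquad(k<n<N),\\
S_N&=S_{N-k}+\dots+S_{N-1}+\xi_N .
\end{aligned}$$
Each step reads only its window. By induction, for $k\le n<N$,
$$S_{n-k+1}+\dots+S_n=S_0+\xi_k+\dots+\xi_n .$$
Hence $S_N-S_0=\xi_k+\dots+\xi_N$, and acceptance is the event $R$. So $J_0=b^{1-w}$. The ground truth is the same model with all increments set to zero, and its coverage is $q=b^{-w}$.

Under $Q$, the vector $(S_0,\dots,S_{k-1})$ is still uniform and independent of the increments. The first $k-1$ steps are therefore unchanged by the update.

For fixed increments and $k\le n<N$, the map from the context of step $n$ to the context of step $n+1$ is a bijection of $G^k$. So under $Q$, the context of every step $n\ge k$ is uniform and independent of the increments. By balance, $\xi_n$ keeps its original law given this context. Hence $P^{(0)}$ is a fixed point. ∎
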